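# Sharp Worst-Case Thresholds for the Design-adapted Haar Transform of Nonlinear Autoregressions with Polynomial Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noise in the design-adapted Haar coefficients of the model $X_t=m(X_{t-1})+\epsilon_t$. The innovations are i.i.d. and centred, with variance $\sigma^2$ and all moments finite. Their density is bounded, and bounded away from zero on some interval. First, we give a data-driven threshold that removes the noise for every measurable $m$, without stationarity or mixing, when the range of the series is polynomial in $n$ and each wavelet covers at least $n^\alpha$ observations, $0<\alpha<1$. Second, we find the exact worst-case constant. For a range of at most $\sigma n^\gamma$, the threshold $\sigma\sqrt{2\chi\log n/n}$ succeeds uniformly in $m$ if $\chi$ is above $\max(1-\alpha,\,3\gamma-3\alpha/2)$, and fails for some $m=m_n$ if $\chi$ is below this value. For Gaussian innovations both results extend to $\alpha=0$. Finally, we bound the $l_2$-risk of the soft-thresholded coefficients.

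**Keywords:** autoregressive design, universal threshold, perturbation of Markov chains, noisy bisection, $l_2$-risk.

## 1 Introduction

A basic nonparametric model for a time series is the autoregression
$$X_t=m(X_{t-1})+\epsilon_t,\qquad t=1,\dots,n. \tag{1.1}$$
Delouille and von Sachs [9] estimate $m$ by thresholding in a wavelet basis built on the ranks of the lagged observations. Their main theorem states that a threshold of order $\sigma\log n/\sqrt n$ removes the noise. It assumes stationarity, geometric $\beta$-mixing, and two conditions linking the empirical and theoretical quantile partitions. This threshold exceeds the universal threshold $\sigma\sqrt{2\log n/n}$ of [10, 11] by a factor of order $\sqrt{\log n}$, which they attribute to dependence.

For well-mixing series, model (1.1) is known to behave like a regression model. See [14] for wavelet rates, [16] for a strong approximation and [12] for local Le Cam equivalence. Sharp constants for multiscale tests in ergodic diffusions are obtained in [5]. Without mixing, there are pointwise bounds for kernel estimators [7] and uniform bounds for designs with bounded conditional densities [4]. These do not identify exact constants. To our knowledge, the critical threshold without mixing has not been determined before.

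We prove three properties of the Haar transform. All require finite moments of every order. They concern wavelets covering at least $n^\alpha$ observations.

1. Under a mild condition on the innovation density, an explicit threshold of order at most $\sqrt{\log n/n}$ removes the noise for every $m$ and every initial value, if the range of the series is polynomial in $n$. Under the mixing assumption of [9], the universal threshold suffices, with no condition on the density, the range or the partitions.
2. Under the density condition, the critical constant for a range $\sigma n^\gamma$ is $\max(1-\alpha,3\gamma-3\alpha/2)$. The first term is the constant of fixed-design regression. The second arises because the series can use past innovations to choose its own design points. It can make the universal threshold fail.
3. With the thresholds of item 1, the additive term of order $n^{-\alpha}(\log n)^p$ in the risk bound of [9] is replaced by a remainder of order $o(1/n)$.

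Section 2 recalls the transform, and Section 3 gives the assumptions and the method. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6.

## 2 Design-adapted wavelet transform

Let $n=2^J$ and $\ell_j=n2^{-j}$. Rank the design points $X_0,\dots,X_{n-1}$, breaking ties by time. The *block* $(j,k)$ consists of the points with ranks $(k-1)\ell_j+1,\dots,k\ell_j$. The Haar wavelet $\psi_{jk}$ of [8] equals $-2^{j/2}$ on the lower half of the block, $2^{j/2}$ on the upper half, and zero at the other design points. These wavelets are orthonormal for the empirical inner product. The empirical coefficients are $\hat d_{jk}=d_{jk}+\rho_{jk}$, where
$$d_{jk}=\frac1n\sum_{t=1}^n m(X_{t-1})\psi_{jk}(X_{t-1}),\qquad \rho_{jk}=\frac1n\sum_{t=1}^n \epsilon_t\psi_{jk}(X_{t-1}).$$
As in [9], we keep the indices in
$$\mathcal J_n=\{(j,k):\ 0\le j<J,\ 2^j\le n^{1-\alpha},\ 1\le k\le 2^j\}.$$
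The value $\alpha=0$ gives the full transform. We also use the observable quantities
$$D=1+\sigma^{-1}\operatorname{diam}\{X_0,\dots,X_{n-1}\},\qquad D_{jk}=1+\sigma^{-1}\operatorname{diam}(\text{block }(j,k)).$$

## 3 Assumptions and methodology

### 3.1 Assumptions on the model

Throughout, $m$ is a Borel function. The $\epsilon_t$ are i.i.d. and independent of $X_0$, with mean zero and known variance $\sigma^2>0$. Each theorem uses two of the following conditions. The first two are those of [9].

**(A1)** The series is strictly stationary and geometrically $\beta$-mixing, with a continuous marginal distribution function $F$.

**(A2)** All moments of $\epsilon_1$ are finite.

**(B)** The innovations have a bounded density $f$, and $f\ge f_0>0$ on some interval of positive length.

Conditions (A2) and (B) place no restriction on $m$ or $X_0$.

### 3.2 Main tools for proving the theoretical results

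A Haar wavelet is determined by three random breakpoints. A union bound over a fine grid of breakpoints gives the right order for the threshold, but not the right constant. We group the breakpoints into intervals slightly shorter than $\sigma\sqrt{\ell_j}$ and show that a whole group costs little more than one fixed wavelet. The reason is that a chain passing through a short interval has little memory, so it cannot detect a small change in the mean of the innovations there.

The principle that small memory prevents such detection goes back to Hellman and Cover [13]. We implement it with Nummelin's splitting [17] and an entrywise perturbation bound of the type given in [18].

For the lower bound, we build a function $m$ that makes the series run three noisy binary searches, one for each breakpoint. Binary search with repeated queries is a known source of lower bounds in online learning [2]. To reach the exact constant we adapt the posterior bisection scheme of Horstein [15]; see also [6].

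## 4 Main theoretical results

### 4.1 Threshold that removes the noise with a high probability

Fix $\lambda,\Gamma>0$. If $D\le n^\Gamma$, define
$$t_{jk}=\sigma\sqrt{\frac{2\log(n^\lambda H_{jk})}{n}},\qquad H_{jk}=\max\Big\{2^j,\ \frac{D\,D_{jk}^2}{\ell_j^{3/2}}\Big\}. \tag{4.1}$$
If $D>n^\Gamma$, set $t_{jk}=\infty$. The constant $\lambda$ may be arbitrarily small, and $\Gamma$ arbitrarily large.

**Theorem 4.1.** *Assume (A2) and (B). Let $0<\alpha<1$, or $0\le\alpha<1$ if the innovations are Gaussian. For every $\delta>0$ there is $n_0$, depending only on $\alpha,\lambda,\Gamma,\delta$ and the law of $\epsilon_1$, such that for $n\ge n_0$, every $m$ and every $X_0$,*
$$\sum_{(j,k)\in\mathcal J_n}P(|\rho_{jk}|>t_{jk})\le n^{-\lambda+\delta}. \tag{4.2}$$

Under mixing, neither (B) nor the range is needed.

**Theorem 4.2.** *Assume (A1) and (A2), and let $0<\alpha<1$ and $\lambda,\delta>0$. Then (4.2) holds for all large $n$ with $t_{jk}=\sigma\sqrt{2\log(n^\lambda2^j)/n}$.*

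**Remark 4.3.** Taking $\lambda=\alpha$ in Theorem 4.2 shows that the universal threshold removes the noise in the setting of [9, Theorem 4.1]. Their assumption (A3) and their condition on the number $d_n$ of approximating intervals are not needed. This conclusion is what the approximation in [16] leads one to expect. Our main contributions are Theorem 4.1 and the lower bound that follows.

### 4.2 Exact value of the worst-case threshold

For $\gamma,\chi>0$, let
$$p_n(\chi)=\sup_{m,X_0}P\Big(D\le n^\gamma,\ \max_{(j,k)\in\mathcal J_n}|\rho_{jk}|>\sigma\sqrt{2\chi\log n/n}\Big).$$

**Theorem 4.4.** *Let the innovation law and $\alpha$ be as in Theorem 4.1, and put*
$$\chi^*=\max\{1-\alpha,\ 3\gamma-3\alpha/2\}.$$
*Then $p_n(\chi)\to0$ if $\chi>\chi^*$, and $p_n(\chi)\to1$ if $\chi<\chi^*$.*

For $\alpha>0$, the universal threshold is therefore uniformly valid if $\gamma<1/3+\alpha/2$, and fails if $\gamma>1/3+\alpha/2$. For the full transform with Gaussian innovations, the critical threshold is $\sigma\sqrt{2\max(1,3\gamma)\log n/n}$.

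**Remark 4.5.** The lower bound uses piecewise linear functions $m$ that depend on $n$. It shows that (4.1) has the best worst-case constant as $\lambda\downarrow0$. It does not assert that each $t_{jk}$ is optimal for each fixed $m$. We do not treat the boundary $\chi=\chi^*$, or the smoother biorthogonal wavelets also discussed in [9].

### 4.3 Upper bound on the $l_2$-risk of the detail coefficients

Let $\eta_S(d,t)=\operatorname{sign}(d)(|d|-t)_+$ and $\hat d^{\,t}_{jk}=\eta_S(\hat d_{jk},t_{jk})$.

**Theorem 4.6.** *Under the assumptions of Theorem 4.1 or of Theorem 4.2, with the corresponding thresholds, for every $\delta>0$ and all large $n$,*
$$\Big(E\sum_{\mathcal J_n}(\hat d^{\,t}_{jk}-d_{jk})^2\Big)^{1/2}\le\Big(E\sum_{\mathcal J_n}\min(d_{jk}^2,4t_{jk}^2)\Big)^{1/2}+\sigma n^{-(1+\lambda-\delta)/2}.$$
*In the first case this holds uniformly in $m$ and $X_0$.*

The bound in [9, Theorem 4.6] has squared thresholds that are larger by a factor of order $\log n$. It also charges $c\sigma^2(\log n)^p/n$, with $1<p<2$, to every coefficient, including those that vanish.

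## 5 Two examples

Assume (A2) and (B), and let $\alpha>0$.

**Series with bounded third moments.** We have $H_{jk}=2^j$ whenever $D^3\le n\sqrt{\ell_j}$. If $\sup_tE|X_t|^3<\infty$, then $D^3=O_P(n)$. Hence, with probability tending to one, $H_{jk}=2^j$ throughout $\mathcal J_n$, however slowly the series mixes.

**Random walk.** Let $m(x)=x$. The walk crosses a block from one side to the other in at most $\ell_j$ steps, since all intermediate positions belong to the block. Lemma 6.1 below, with $I=\mathbb R$, then gives $D_{jk}\le\sqrt{\ell_j}\log^2n$ and $D\le\sqrt n\log^2n$ with probability tending to one. Thus $H_{jk}\le2^j\log^6n$, and a unit root does not change the threshold to first order.

## 6 Proof of the main theorems

By scaling we take $\sigma=1$, and we put $Z_{jk}=\sqrt n\rho_{jk}$. We assume that $\delta<1$ and that $n$ is large. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. Except in the proof of Theorem 4.2, all bounds are uniform in $m$ and $X_0$.

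### 6.1 Threshold needed to remove the noise

#### 6.1.1 Preliminaries

Let $\alpha>0$. Fix a constant $Q\ge1$ and a level with $\ell=\ell_j\ge n^\alpha$. Set
$$\kappa=\frac{\min(\alpha,\delta)}{30},\quad B=n^\kappa,\quad h=n^{-Q-4},\quad \ell_0=\frac{\ell}{\log^4n},\quad p=\frac{\log^6n}{\ell},\quad q=\lceil2\log^6n\rceil .$$
The *grid* is $h\mathbb Z$, and its *cells* are the intervals $[ih,(i+1)h)$. Let $w$ be the largest multiple of $h$ not exceeding $n^{-4\kappa}\sqrt\ell$. Then $w\ge B$.

Unless stated otherwise, we replace the innovation law by its conditional law given $|\epsilon_1|\le B$. By (A2), the two series can be coupled to agree up to time $n$ outside an event of negligible probability. The new law has a negligible mean and a second moment of at most one. Its cumulant function therefore satisfies
$$\phi(s)=\log Ee^{s\epsilon_1}\le n^{-1}+\tfrac12s^2e^{|s|B},\qquad |s|\le1. \tag{6.1}$$

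Step $i$ has design point $X_{i-1}$ and innovation $\epsilon_i$. For a bounded function $g$ and an interval $I$, write
$$S_{r,t}(g)=\sum_{r<i\le t}g(X_{i-1})\epsilon_i,\qquad N_{r,t}(I)=\sum_{r<i\le t}1_I(X_{i-1}),$$
$$L_{r,t}(g)=\exp\Big\{S_{r,t}(g)-\sum_{r<i\le t}\phi(g(X_{i-1}))\Big\}.$$
The process $L_{0,t}(g)$ is a martingale with mean one. It is the likelihood ratio of the Markov law $P^g$ under which the innovation law at state $x$ is tilted by $e^{g(x)\epsilon-\phi(g(x))}$. For $\theta=(a,b,c)$ with $a\le b\le c$, let
$$g_\theta=1_{[b,c)}-1_{[a,b)}=-1_{[a,\infty)}+2\cdot1_{[b,\infty)}-1_{[c,\infty)}. \tag{6.2}$$

**Lemma 6.1.** *For a fixed interval $I$, $0\le r<t\le n$ and $y\ge1$,*
$$P\big(|S_{r,t}(1_I)|>3\sqrt{yN_{r,t}(I)}+3By\big)\le6ne^{-y}.$$

As an auxiliary device, we *mark* each step with probability $p$, independently of everything else. Given a deterministic family of polynomially many intervals, the following hold outside an event of negligible probability, for all $I$ in the family and all $0\le r<t\le n$.

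- **(G1)** If $N_{r,t}(I)\le\ell_0$, then $|S_{r,t}(1_I)|\le4\sqrt\ell/\log n$.
- **(G2)** If no marked step in $(r,t]$ has its design point in $I$, then $N_{r,t}(I)\le\ell_0$.
- **(G3)** If $N_{r,t}(I)\le\ell$, at most $q$ marked steps in $(r,t]$ have their design point in $I$.

Property (G1) is Lemma 6.1 with $y=\log^2n$. The other two are binomial tail bounds, conditionally on the series.

The next lemma is the central one. Both lemmas are proved in Section 6.1.4.

**Lemma 6.2.** *Assume (A2) and (B). Let $A_1,A_2,A_3$ be closed intervals with grid endpoints and lengths at most $2w$. Let $\Theta$ be the set of grid triples $a\le b\le c$ in $A_1\times A_2\times A_3$, and let $x$ be a grid point. For every starting value, every $r\le n$ and $1\le u\le\sqrt{2Q\log n}$,*
$$P\big(\exists\,\theta\in\Theta:\ a\le x\le c,\ N_{0,r}([a,c))\le\ell,\ |S_{0,r}(g_\theta)|>u\sqrt\ell\big)\le n^\kappa e^{-u^2/2}.$$

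#### 6.1.2 Proof of Theorem 4.1

*Step 1: reduction.* Condition on $X_0$ and take $Q=\lambda+3\Gamma+1$. Let $1\le\Lambda\le R\le n^Q$ and $H=\max(2^j,R\Lambda^2\ell^{-3/2})$. We show that, for $2\le u\le\sqrt{2Q\log n}$,
$$\sum_kP(|Z_{jk}|>u,\ D\le R,\ D_{jk}\le\Lambda)\le n^{\delta/2}He^{-u^2/2}. \tag{6.3}$$
This implies the theorem. Indeed, if $R$ and $\Lambda$ are obtained by rounding $D$ and $D_{jk}$ up to powers of two, then $H\le8H_{jk}$. It suffices to apply (6.3) with $u^2=2\log(n^\lambda H/8)$ and to sum over the $O(\log^3n)$ choices of $(j,R,\Lambda)$.

Call a block *bad* if the event in (6.3) occurs. By (B), two design points share a cell with probability $O(n^2h)$. This event and all negligible events contribute $O(n^{-Q-1})$ to (6.3), so we discard them.

For each block, let $a$ and $b$ be the left endpoints of the cells containing the lowest points of its two halves. Let $c$ be the right endpoint of the cell containing its highest point. Then
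$$\sqrt\ell Z_{jk}=S_{0,n}(g_\theta),\qquad N_{0,n}([a,c))=\ell.$$
The intervals $[a,c)$ of different blocks are disjoint. A bad block has $|a-X_0|\le R$ and $c-a\le\Lambda$.

*Step 2: blocks with $c-a\ge w$.* Such bad blocks exist only if $w\le\Lambda$. Let $A_1,A_2,A_3$ be intervals of the form $[iw,(i+1)w]$ containing $a,b,c$, and let $x$ be the right endpoint of $A_1$. Then $a\le x\le c$.

There are $O(R\Lambda^2/w^3)$ possible choices of $(A_1,A_2,A_3)$. Each accounts for at most two blocks, because $x\in[a,c]$. By Lemma 6.2, the expected number of these bad blocks is $O(n^{13\kappa}He^{-u^2/2})$.

*Step 3: blocks with $c-a<w$.* Use (G1) and (G2) for the grid intervals within distance $R$ of $X_0$. Every bad block contains the design point of a marked step. Let $t+1$ be the first such step. Then $|S_{0,t}(g_\theta)|\le8\sqrt\ell/\log n$.

Let $x$ be the left endpoint of the cell of $X_t$. Let $F_t$ be the event of Lemma 6.2 for the chain restarted at time $t$, with $r=n-t$, all $A_i=[x-w,x+w]$, and $u-8/\log n$ in place of $u$. The bad block forces $F_t$ to occur, and different blocks give different $t$. The marks are independent of the chain, so the expected number of these bad blocks is at most
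$$\sum_{t<n}p\,P(F_t)=O(2^jn^\kappa e^{-u^2/2}\log^6n).$$
Since $13\kappa<\delta/2$, this proves (6.3) for $\alpha>0$.

*Step 4: Gaussian innovations and $\alpha=0$.* The preceding steps cover $\ell\ge n^{\delta/10}$. Let $2\le\ell<n^{\delta/10}$. We now use the untruncated law, so that $\phi(s)=s^2/2$, and we discard the event $\max_t|\epsilon_t|>\log n$.

Fix a grid triple $\theta$, and put $I=[a,c)$ and $g=\pm u\ell^{-1/2}g_\theta$. Under $P^g$, the variable $X_t$ is conditionally normal with mean $(m+g)(X_{t-1})$. Starting from a point within $\log n$ of $m(X_{t-1})$, its density decreases by a factor of at most $e^3$ over a distance $1/\log n$. Hence, for every cell $C\subset I$,
$$P^g(X_t\in C,\ |\epsilon_t|\le\log n\mid\text{past})\le\varrho\,P^g(X_t\in I\mid\text{past}),\qquad\varrho=\frac{e^3h}{\min(c-a,1/\log n)}.$$
From any stopping time, the probability of such a hit of $C$ within the next $\ell$ visits to $I$ is thus at most $\varrho\ell$.

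Let $F_{r,\theta}$ be the event that:

- each of the cells $[a,a+h)$, $[b,b+h)$, $[c-h,c)$ lies in $I$ and contains one of $X_r,\dots,X_{n-1}$;
- $N_{r,n}(I)\le\ell$ and $|S_{r,n}(g_\theta)|>u\sqrt\ell$;
- $|\epsilon_t|\le\log n$ for $r<t\le n$.

On this event, $L_{r,n}(g)\ge e^{u^2/2}$ for one of the two signs. Let $d$ be the number of distinct cells among the three that do not contain $X_r$. The two end cells of a block are distinct, so we need only consider $1\le d\le3$. Changing measure and summing over the order in which the cells are hit gives
$$P(F_{r,\theta}\mid X_0,\dots,X_r)\le12(\varrho\ell)^de^{-u^2/2}.$$

For blocks with $c-a\ge1/\log n$, take $r=0$. There are $O(R\Lambda^{d-1}h^{-d})$ relevant triples for each $d$. They contribute $O(R\Lambda^2\ell^3e^{-u^2/2}\log^3n)$.

For the other blocks, let $r$ be the time of the first visit to the block. Given $X_r\in I$, $d$ and $c-a=vh$, there are $O(v^{d-1})$ triples, and $\varrho=e^3/v$. Summing over $v\le1/h$ and $r<n$ gives $O(n\ell^3e^{-u^2/2}\log n)$.

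The total is $O(\ell^{9/2}He^{-u^2/2}\log^3n)$, which proves (6.3). □

#### 6.1.3 Proof of Theorem 4.2

Cut the line into $n$ *fine* intervals of $F$-mass $1/n$. Split the time indices into residue classes modulo $\lceil\log^2n\rceil$. By Berbee's lemma [3], the observations of the original series in one class can be coupled with an i.i.d. sample, with failure probability at most $n\beta_{\lceil\log^2n\rceil}$. This is negligible. Bernstein's inequality in each class then gives, outside a negligible event,
$$|N_{0,n}(I)-nF(I)|\le\tfrac12nF(I)+\log^5n$$
for every union $I$ of consecutive fine intervals. We also impose (G1) for these unions.

Group the fine intervals into *coarse* ones, $v=\lfloor\ell_0/2\rfloor$ at a time. A fine interval contains at most $2\log^5n$ design points. A coarse interval contains at most $\ell_0$ and, unless it is the last, at least $v/4$.

For a block, let $a,b,c$ be the left endpoints of the coarse intervals containing the lowest points of its two halves and its highest point. Each rounding affects a union of fine intervals inside one coarse interval, and part of one more fine interval. By (6.2) and (G1),
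$$|\sqrt\ell Z_{jk}-S_{0,n}(g_\theta)|\le17\sqrt\ell/\log n,\qquad N_{0,n}([a,c))\le\ell+\ell_0.$$
Thus $[a,c)$ consists of $O(\log^4n)$ coarse intervals, and $\theta$ belongs to a deterministic set of size $O(2^j\log^{12}n)$. Different blocks give different $\theta$.

Let $u^2=2\log(n^\lambda2^j)$. If $|Z_{jk}|>u$, then (6.1) gives $L_{0,n}(\pm u\ell^{-1/2}g_\theta)\ge e^{u^2/2-O(1)}$ for one sign. By Markov's inequality,
$$\sum_kP(|Z_{jk}|>u)=O(n^{-\lambda}\log^{12}n).$$
Summing over $j$ completes the proof. □

#### 6.1.4 Proof of auxiliary lemmas

**Proof of Lemma 6.1.** For $1\le v\le n$, take $s=\min(\sqrt{y/v},1/B)$. If $N_{r,t}(I)=v$ and the stated event occurs, (6.1) gives
$$\log L_{r,t}(\pm s1_I)\ge3y-1-ey/2\ge y-1$$
for one sign. Apply Markov's inequality and sum over $v$ and the sign. □

For Lemma 6.2 we need a notion of limited memory. An *observer* is a finite-state process $Y_t=\Phi(Y_{t-1},X_{t-1},U_t)$ with fixed $Y_0$, stopped at the first time $\tau$ that it enters a set of terminal states. The $U_t$ are i.i.d. and independent of the chain. We require that $\tau$ depend only on the $U_t$, and that $E\tau\le n$.

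**Lemma 6.3.** *Assume (A2) and (B). Let $A$ be a union of three intervals of lengths at most $2w$. Let $g$ and $g'$ agree outside $A$ and be bounded in absolute value by $s=\ell^{-1/2}\log n$. For every observer with at most $n^{2\kappa}$ states, every set $\mathcal E$ of terminal states and every starting value,*
$$P^g(Y_\tau\in\mathcal E)\le2P^{g'}(Y_\tau\in\mathcal E)+\text{a uniformly negligible term}.$$

*Proof. Splitting.* Let $f\ge f_0$ on $[e_0,e_0+2\Delta]\subset[-B,B]$. Cut the line into *bins* of length $\Delta$. Let $C(x)$ be the leftmost bin contained in $m(x)+[e_0,e_0+2\Delta]$. Since $sB\to0$, both transition densities from $x$ are at least $f_0/2$ on $C(x)$. They are within a factor $e^{4sB}$ of each other, and they are equal if $x\notin A$.

Call a step from $x$ *near* if $m(x)$ is within distance $B$ of $A$. At a near step we *regenerate* with probability $\pi_0=f_0\Delta/4$, by drawing the next state uniformly from $C(x)$. Otherwise we use the residual density, obtained by subtracting $(f_0/4)1_{C(x)}$. Each unnormalized residual is at least half the original density. The two residuals are therefore within a factor $1+2(e^{4sB}-1)\le e^{8sB}$ of each other. Only $O(w)$ bins can be used for regeneration.

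*The embedded chain.* An excursion starts at time zero or at a regeneration. It ends at the first of three events, listed in order of priority: the observer terminates; a regeneration occurs; or $\lceil\log^2n\rceil$ near steps have been made. We call the last outcome *failure*. At most $\tau$ excursions are started. Under either law, failure thus has probability at most $n(1-\pi_0)^{\log^2n}$, which is negligible.

Record the bin and the observer's state at each regeneration. This gives a finite Markov chain with $O(wn^{2\kappa})$ reachable non-absorbing states, including an initial one. Its absorbing states are failure and the terminal states of the observer.

Only a near step can lead into $A$. Hence an excursion has $O(\log^2n)$ steps that start in $A$. Corresponding entries of the two embedded transition matrices are therefore within a factor $e^{\varepsilon_n}$ of each other, where $\varepsilon_n=O(sB\log^2n)$.

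*Changing one row.* As a function of the row $(P_{vy})_y$ of a non-absorbing state $v$, the probability of absorption in $\mathcal E$ is
$$a_0+a_1\frac{\sum_yP_{vy}\,b_y}{\sum_yP_{vy}\,c_y},\qquad\text{with }0/0=0.$$
Here $a_0$ is the probability of absorption in $\mathcal E$ without visiting $v$, and $a_1$ is the probability of visiting $v$. Starting from $y$, $b_y$ is the probability of absorption in $\mathcal E$ without visiting $v$, and $c_y$ is the probability of never visiting $v$. None of these depends on row $v$.

Replacing that row thus changes the absorption probability by a factor of at most $e^{2\varepsilon_n}$. Replacing all rows in turn gives a factor
$$\exp\{O(\varepsilon_nwn^{2\kappa})\}=\exp\{O(n^{-\kappa}\log^3n)\}\le2.\qquad\square$$

**Proof of Lemma 6.2.** Put $s=u/\sqrt\ell$. We treat positive sums; negative sums are handled with $-s$.

*Epochs.* An observer has too few states to count up to $r$, so we approach $r$ with random clocks. Let $M=\lceil n^\kappa\rceil$, $\zeta=M^{-1/3}$ and $i^*=\lceil4/\kappa\rceil$. Set $\tau_0=0$ and $r_i=r-\tau_i$.

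If $r_{i-1}>2M$ and $i\le i^*$, we run epoch $i$. In it, each step independently produces a *tick* with probability $M/((1-\zeta)r_{i-1})$, and $\tau_i$ is the time of the $M$-th tick. The mean length of the epoch is $(1-\zeta)r_{i-1}\le n$.

Chernoff's bound gives $0\le r_i\le2\zeta r_{i-1}$, except with probability at most $2\exp(-c_0M^{1/3})$ for an absolute constant $c_0>0$. Also $(2\zeta)^{i^*}n<1$. Outside a negligible event, the epochs therefore lie in $(0,r]$ and cover all but at most $2M$ of its steps.

*An exponential moment.* A cell is *marked in epoch $i$* if it contains the design point of a marked step of that epoch. The *knots* of the epoch are the endpoints of these cells and of $A_1,A_2,A_3$. For $\theta\in\Theta$, let $E_{i,\theta}$ be the event that:

- $a,b,c$ are knots;
- at most $q$ marked steps of the epoch have their design point in $[\min(a,x),\max(c,x))$.

On this event, each coordinate of $\theta$ is an endpoint of $A_1$, $A_2$ or $A_3$, or of one of the $q+1$ marked cells nearest to $x$ on either side. Consequently, on every path,
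$$\sum_{\theta\in\Theta}1_{E_{i,\theta}}\le(4q+10)^3. \tag{6.4}$$

Given the past at $\tau_{i-1}$, the event $E_{i,\theta}$ is decided by an observer. It counts ticks up to $M$, counts the relevant marked steps up to $q+1$, and records which of $a,b,c$ have become knots. This takes at most $8(M+1)(q+2)\le n^{2\kappa}$ states.

Define
$$W_i=\sum_{\theta\in\Theta}1_{E_{i,\theta}}L_{\tau_{i-1},\tau_i}(sg_\theta),$$
with $W_i=1$ if epoch $i$ is not run. Fix any $\theta^*\in\Theta$. By (6.2), $g_\theta=g_{\theta^*}$ outside $A_1\cup A_2\cup A_3$. The set $\Theta$ has polynomial size. For an epoch that is run, Lemma 6.3 and (6.4) give, conditionally on the past at $\tau_{i-1}$,
$$EW_i=\sum_\theta P^{sg_\theta}(E_{i,\theta})\le2\sum_\theta P^{sg_{\theta^*}}(E_{i,\theta})+1\le3(4q+10)^3.$$
It follows that
$$E\prod_{i\le i^*}W_i\le(\log n)^{O(1)}. \tag{6.5}$$

*Rounding to knots.* Suppose that the epochs behave as above and that (G1)–(G3) hold for the grid intervals with endpoints in $A_1\cup A_2\cup A_3$. Let $\theta$ satisfy the conditions in the lemma, with $S_{0,r}(g_\theta)>u\sqrt\ell$.

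In epoch $i$, round each coordinate of $\theta$ up to the nearest knot. This gives $\theta_i=(a_i,b_i,c_i)\in\Theta$. The intervals $[a,a_i)$, $[b,b_i)$ and $[c,c_i)$ contain no marked design point of the epoch. Since $a\le x\le c$, (G3) shows that $E_{i,\theta_i}$ occurs. By (G1) and (G2),
$$|S_{\tau_{i-1},\tau_i}(g_\theta-g_{\theta_i})|\le\frac{16\sqrt\ell}{\log n},\qquad\sum_iN_{\tau_{i-1},\tau_i}([a_i,c_i))\le\ell+i^*\ell_0.$$
Keeping only the term $\theta_i$ in $W_i$ and using (6.1), we obtain
$$\log\prod_iW_i\ge s\Big(u\sqrt\ell-\frac{16i^*\sqrt\ell}{\log n}-2MB\Big)-1-\frac{s^2}2e^{sB}(\ell+i^*\ell_0)=\frac{u^2}2-O(1).$$
Markov's inequality and (6.5) finish the proof. The negligible terms are absorbed because $e^{-u^2/2}\ge n^{-Q}$. □

### 6.2 Exact value of the worst-case threshold

#### 6.2.1 Preliminaries

A *search rule* with $K$ outcomes is a finite binary decision tree. At each internal node it makes a query $z\in\{3/2,5/2,\dots,K-1/2\}$ and receives a sign $\xi=\pm1$, which selects the next node. At a leaf it returns an outcome $\hat y\in\{1,\dots,K\}$. A query is *left* if $z<\hat y$, and *right* otherwise. Expectations refer to independent fair signs.

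For $i=1,2,3$, give left and right queries the weights $(0,-1)$, $(-1,1)$ and $(1,0)$ respectively. These are the values of $g_\theta$ on the two sides of its three breakpoints. Let $\mu_i$ be the expected number of queries with nonzero weight. Let the *gain* $G_i$ be the expected weighted sum of the signs.

**Lemma 6.4.** *For every $\eta\in(0,1)$ and $i=1,2,3$, there is a search rule with $K_i\ge2$ outcomes such that*
$$G_i\ge\sqrt{2(1-\eta)\mu_i\log K_i}>0.$$
*For $i=2$, the expected numbers of left and right queries can be taken equal.*

#### 6.2.2 Proof of Theorem 4.4

On $\{D\le n^\gamma\}$ we have $H_{jk}\le n^{\chi^*}$ throughout $\mathcal J_n$. For $\chi>\chi^*$, the claim follows from Theorem 4.1 with $\Gamma=\gamma$, $\lambda=\chi-\chi^*$ and $\delta=\lambda/2$.

Let $\chi<\chi^*$. Since $\chi^*$ is continuous in $\alpha$ and $\mathcal J_n$ shrinks as $\alpha$ grows, we may assume $\alpha>0$. Take $j=\lfloor(1-\alpha)J\rfloor$, so that $n^\alpha\le\ell<2n^\alpha$. We use the original innovation law, for which $\max_{t\le n}|\epsilon_t|\le B$ with probability tending to one.

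**Case 1: $\chi<1-\alpha$.** Take $m=0$, with $X_0$ distributed as $\epsilon_1$. By (A2), $P(D\le n^\gamma)\to1$.

The ranks of $X_0,\dots,X_{n-1}$ form a uniformly ordered word, independent of the order statistics $X_{(i)}$. Cut this word before each left-to-right maximum and read the pieces as cycles. This is Foata's bijection [20, Section 1.3], so it produces a uniform permutation $\varpi$. The variables $X_{(\varpi(i))}$, $i\le n$, are therefore i.i.d. with the law of $\epsilon_1$.

The innovation attached to the design point of rank $i$ equals $X_{(\varpi(i))}$ unless $i$ ends a piece. The expected number of pieces is at most $1+\log n$. Hence the $Z_{jk}$ differ, uniformly in $k$, by $O_P(B\log n/\sqrt\ell)=o_P(1)$ from $2^j$ independent variables. Each of these is a standardized sum of $\ell/2$ independent copies of $\epsilon_1-\epsilon_2$.

We use the moderate deviation theorem [19, 1]. For a standardized sum of $N$ i.i.d. variables with all moments finite, it says that the upper tail is asymptotic to the normal tail, uniformly on $[0,C\sqrt{\log N}]$ for every $C$. Each of our independent variables thus exceeds $\sqrt{2\chi\log n}+1$ with probability $n^{-\chi+o(1)}$. Since $2^jn^{-\chi+o(1)}\to\infty$, the claim follows.

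**Case 2: $\chi<3\gamma-3\alpha/2$.** Put $R=n^\gamma$ and
$$\mathcal L=\log(R/\sqrt\ell)\sim(\gamma-\alpha/2)\log n.$$
Choose $\eta\in(0,1)$ with $(1-\eta)(3\gamma-3\alpha/2)>\chi$, and take the three rules of Lemma 6.4.

*The states.* Search $i$ consists of $r_i=\lfloor\mathcal L/\log K_i\rfloor$ successive rounds of rule $i$. Its state is the list $(y_1,\dots,y_d)$ of previous outcomes together with the current internal node. It has $O(K_i^{r_i})=O(R/\sqrt\ell)$ states.

If the current query is $z$, label the state $(y_1,\dots,y_d,z)$. Order the states lexicographically by label, breaking ties arbitrarily. The final list of outcomes cuts this order in two. All left queries of all rounds lie below the cut, and all right queries lie above it. Set
$$w_i^2=\frac{\ell}{3r_i\mu_i},\qquad i=1,2,3.$$

To align the ranks, we add a stage $0$. It has $r_0=\lceil\log n\rceil$ states, visited in succession whatever the signs. Let $\mu'$ be the expected number of left queries of rule 1. Put $k_0=\lfloor\mu'/(3\mu_1)\rfloor+1$, and define $w_0$ by
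$$r_0w_0^2=\Big(k_0-\frac{\mu'}{3\mu_1}\Big)\ell .$$
The stages are run in the order $0,1,2,3$ and are followed by a final state. Each $w_i$ is of order $\sqrt{\ell/\log n}$.

*The function $m$.* Give each state of stage $i$ an open interval of length $4w_i$, called its *site*. Give the final state a site of length $4B$. Place the sites disjointly from left to right, stage by stage, in the order just defined. Their total length is $O(R/\sqrt{\log n}+\sqrt{\ell\log n})$, so they fit in $[0,R/2]$.

On a site of stage $i$ with centre $x_0$, let $m(x)=x$ if $|x-x_0|<w_i$. If $w_i\le\pm(x-x_0)<2w_i$, let $m(x)$ be the centre of the site of the state that follows the sign $\pm1$. On the final site, let $m$ equal its centre. Elsewhere let $m=0$. Start at the centre of the first site.

*The visits.* Suppose $\max_t|\epsilon_t|\le B$. The series then stays in the sites, so $D\le R$. In each non-final site it performs a random walk from the centre until it reaches distance $w_i$. Let $\nu$ be the duration of this walk and $\xi$ its exit side.

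The visit produces $\nu$ design points. Their innovations are those of the walk, shifted by one step, so their sum is within $3B$ of $\xi w_i$. There are $O(\log n)$ visits, and the total error is $o(\sqrt\ell)$.

The pairs $(\xi,\nu)$ can be defined directly from the innovation sequence by successive exit times, without the bound on $|\epsilon_t|$. They are then i.i.d. within each stage. By Donsker's theorem, $(\xi,\nu/w_i^2)$ converges in law to the exit side and exit time of Brownian motion from $(-1,1)$. These limits are independent, the side is fair, and the time has mean one. Moreover, $\nu/w_i^2$ has uniformly exponential tails, because each stretch of $\lceil w_i^2\rceil$ steps moves by more than $2w_i$ with probability bounded away from zero.

The rounds of a search are i.i.d., and each contains a bounded number of visits. The means of their weighted sign sums, and of their left and right durations divided by $w_i^2$, therefore converge to the corresponding expectations for the rule. Their variances stay bounded. Since $r_i\to\infty$, Chebyshev's inequality gives the following numbers of design points, each up to $o_P(\ell)$.

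- Stage 0 and the left queries of search 1 together produce $k_0\ell$ points.
- The right queries of search 1 produce $\ell/3$ points.
- The left and the right queries of search 2 produce $\ell/6$ points each.
- The left queries of search 3 produce $\ell/3$ points.

The four stages end after $O_P(\ell)=o_P(n)$ steps.

*The large coefficient.* Let $\theta=(a,b,c)$ be the positions of the three cuts. The same application of Chebyshev's inequality gives
$$S_{0,n}(g_\theta)=(1+o_P(1))\sum_{i=1}^3r_iG_iw_i\ge(1+o_P(1))\sqrt{6(1-\eta)\ell\mathcal L}.$$
The numbers of design points below $a$, $b$ and $c$ are $k_0\ell$, $(k_0+\frac12)\ell$ and $(k_0+1)\ell$, up to $o_P(\ell)$. Hence $\sqrt\ell Z_{j,k_0+1}-S_{0,n}(g_\theta)$ is a combination of three sums, each over $o_P(\ell)$ consecutive ranks.

With probability tending to one, the design points lie in distinct cells, and these are sums over grid intervals. Apply Lemma 6.1 to all grid intervals in $[0,R]$, with $y$ a large multiple of $\log n$. It shows that the difference is $o_P(\sqrt{\ell\log n})$. Therefore
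$$Z_{j,k_0+1}\ge(1+o_P(1))\sqrt{2(1-\eta)(3\gamma-3\alpha/2)\log n},$$
which exceeds $\sqrt{2\chi\log n}$ with probability tending to one. □

#### 6.2.3 Proof of Lemma 6.4

Fix $0<v\le1/2$. Take $0<s<v$ so small that $\omega=1-s-2s^2/v^2>0$, and take $K>1/s$. For queries $z_t$ and signs $\xi_t$, put
$$g_t(y)=1\{y<z_t\}-v,\qquad\pi_t(y)=\prod_{i\le t}(1+s\xi_ig_i(y)),\qquad\Pi_t=\sum_{y=1}^K\pi_t(y).$$
Stop at the first time $T$ at which some outcome $\hat y$ satisfies $\pi_T(\hat y)\ge s\Pi_T$, and return $\hat y$. For $t\le T$, let $z_t$ be the smallest half-integer with $\sum_{y<z_t}\pi_{t-1}(y)\ge v\Pi_{t-1}$.

Before stopping, all normalized weights are below $s$. Hence $z_t$ is an admissible query, and $\Pi_t=\Pi_{t-1}(1+s\xi_t\bar g_t)$ with a predictable $\bar g_t\in[0,s)$. For every bounded stopping time $T'\le T$, it follows that
$$E\log\Pi_{T'}\ge\log K-s^4ET'. \tag{6.6}$$
Since $\log(1+x)\le x-(1-s)x^2/2$ for $|x|\le s$, we also have
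$$\log\pi_t(y)\le s\sum_{i\le t}\xi_ig_i(y)-\tfrac12(1-s)s^2\sum_{i\le t}g_i(y)^2. \tag{6.7}$$

We first show that $ET<\infty$. We have $g_i(y)^2\ge v^2$ and $\max_y\pi_{T'}(y)\ge\Pi_{T'}/K$. Second moments give $E\max_y|\sum_{i\le T'}\xi_ig_i(y)|\le\sqrt{KET'}$. Combining these facts with (6.6) and (6.7), we get
$$\tfrac12\omega s^2v^2ET'\le s\sqrt{KET'}.$$
Thus $ET<\infty$. The increments of $\log\Pi_t$ are bounded, so (6.6) extends to $T$.

Let $\mu^-$ and $\mu^+$ be the expected numbers of left and right queries, and put
$$V=v^2\mu^-+(1-v)^2\mu^+\ge v^2ET.$$
Let $G$ be the expected sum of the signs of the right queries. By Wald's identity, the left queries have expected sum $-G$, and $E\sum_{i\le T}\xi_ig_i(\hat y)=G$. Evaluating (6.7) at $\hat y$ and using (6.6) gives
$$sG\ge\log(sK)+\tfrac12\omega s^2V,\qquad\text{hence}\qquad G\ge\sqrt{2\omega V\log(sK)}.$$

Choose $s$ small and then $K$ large. Finally, stop the procedure at a large deterministic time, with an arbitrary outcome if it has not ended. By dominated convergence, this changes $G$ and $\mu^\pm$ arbitrarily little. For every $v$ and every $\eta'\in(0,1)$, we obtain a finite rule with
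$$G\ge\sqrt{2(1-\eta')V\log K}>0.$$
In particular $\mu^+\ge G>0$.

For $i=1$, take $v$ and $\eta'$ small, use $V\ge(1-v)^2\mu^+$, and let the rule act on the reversed signs. For $i=3$, reverse the order of the outcomes instead.

For $i=2$, take $v=1/2$ and $\eta'=\eta$. The gain is $2G$ and $\mu^-+\mu^+=4V$, which gives the required inequality. Reversing both the signs and the order preserves the gain and exchanges $\mu^-$ with $\mu^+$. Run the rule, and then run this mirror image inside the outcome found, ordering the $K^2$ pairs lexicographically. The gain, the expected number of queries and the logarithm of the number of outcomes all double. The expected numbers of left and right queries are now equal. □

### 6.3 Upper bound on the $l_2$-risk

**Proof of Theorem 4.6.** If $|\rho|\le t$, then $|\eta_S(d+\rho,t)-d|\le\min(|d|,2t)$, as in [10]. Since $\eta_S(\cdot,t)$ is 1-Lipschitz,
$$|\hat d^{\,t}_{jk}-d_{jk}|\le\min(|d_{jk}|,2t_{jk})+(|\rho_{jk}|-t_{jk})_+ .$$
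Let $t'_{jk}$ be the threshold with $2\lambda+2$ in place of $\lambda$. When the thresholds are finite, $(t'_{jk})^2=O(\log n/n)$ and
$$(|\rho_{jk}|-t_{jk})_+^2\le(t'_{jk})^2\,1\{|\rho_{jk}|>t_{jk}\}+\rho_{jk}^2\,1\{|\rho_{jk}|>t'_{jk}\}.$$
When they are infinite, the left side is zero.

Bessel's inequality gives $\sum\rho_{jk}^2\le n^{-1}\sum_t\epsilon_t^2$. Apply (4.2) to both thresholds, with $\delta/2$ in place of $\delta$, and use the Cauchy–Schwarz inequality for the second term. We obtain
$$E\sum_{\mathcal J_n}(|\rho_{jk}|-t_{jk})_+^2\le O(n^{-1-\lambda+\delta/2}\log n)+(E\epsilon_1^4)^{1/2}n^{-1-\lambda+\delta/4}\le n^{-1-\lambda+\delta}.$$
Minkowski's inequality completes the proof. □
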